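# A Logarithmic Detection Limit for GCov-Based Portmanteau Tests in Autoregressions with Student Errors

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how much power the Generalized Covariance (GCov) specification test can gain from additional transformations and lags. The null model is a causal or noncausal autoregression of order one, with a known nonzero coefficient outside a countable set. The alternatives are first-order Markov processes, obtained from compactly supported perturbations of the transition density with $s\ge2$ bounded derivatives. For Student errors, including Cauchy errors, the smallest $L^2$ distance that a GCov test can detect uniformly from $T$ observations is of exact order $(\log T)^{-s}$, although another test attains a polynomial rate. The lower bound allows any number of lags and measurable transformations, and any orthonormalization and critical value computed from the marginal sample distribution of the residuals. It also covers distance covariance tests. For Laplace errors, no GCov test attains a polynomial rate. For uniform errors and a rational coefficient, we construct a fixed misspecified Markov process against which every GCov test has power within a prescribed margin of its size, at every sample size.

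## 1 Introduction

A dynamic model with independent, identically distributed (i.i.d.) errors is usually checked by looking for serial dependence in its residuals. The GCov test of Gourieroux and Jasiak (2023) uses the autocovariances of $K$ nonlinear transformations of the residuals at $H$ lags. Jasiak and Manafi Neyazi (2023) study its power against parametric local alternatives of order $T^{-1/2}$. In their Section 5, they let $K$ increase in order to detect more alternatives, and they distinguish zero nonlinear autocovariances, pairwise independence and joint independence of the errors. Regularized versions for large $K$ are developed in Giancaterini et al. (2025, 2026).

This paper asks how far that approach can go. We test a first-order autoregression against smooth first-order Markov alternatives. All the dynamics are then contained in the law of two consecutive observations, so one might expect a rich pairwise test to perform well.

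We show that it does not. Suppose that the errors are Student, and that the coefficient is known, nonzero and outside a countable set. For compactly supported perturbations with $s\ge2$ derivatives, the best separation rate among all GCov tests is $(\log T)^{-s}$ (Propositions 3 and 6). Detecting all departures of size $r$ thus requires $\log T$ of order $r^{-1/s}$. A test that transforms the lagged observation needs only polynomially many observations (Proposition 7). For almost every coefficient, a polylogarithmic lower bound also holds against nonlinear autoregressions with i.i.d. Student errors (Proposition 4). For uniform errors and rational coefficients, there are fixed alternatives that no GCov test detects consistently (Proposition 2).

The reason is that conditioning on a lagged residual averages out the earlier state. When $y_t=\phi y_{t-1}+u_t$, a function of $y_{t-1}$ is seen from $u_{t-1}$ only after a convolution with the law of $\phi y_{t-2}$. That law is itself an infinite convolution, and is very smooth. A residual-based test therefore faces a deconvolution problem, of the kind known to produce logarithmic rates [Fan (1991)], although there is no measurement error.

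Our results relate to the literature on pairwise tests of serial independence [Hong (1998), Wan and Davis (2022), Li, Xu and Zhou (2026)]. It is well known that dependent sequences can be pairwise independent [Janson (1988)] and can escape such tests [Bagnato, De Capitani and Punzo (2018)]. The obstacle here is different. In the Student case, every alternative in our class has pairwise dependent residuals (Proposition 5), and the logarithmic rate persists if pairs are replaced by tuples of any fixed length. We know of no earlier separation rate for the class of GCov tests. The remedy of conditioning on lagged observations is classical [Koul and Stute (1999)].

Showing that the population autocovariances are small would not prove these results. Arbitrary transformations need not have moments, and the statistic need not have a limiting distribution. We bound rejection probabilities directly. The closest results of this type concern polynomial threshold functions of Boolean or Gaussian variables [Diakonikolas, Kane and Nelson (2010), Diakonikolas et al. (2025)]. They do not cover arbitrary transformations or an inverted sample variance matrix. We handle both by exchanging residuals between dates, which leaves their marginal sample distribution unchanged.

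We write $\mathcal Fg(\lambda)=\int e^{i\lambda x}g(x)\,dx$. The letters $C$ and $c$ denote positive constants that may change between occurrences.

Section 2 defines the alternatives and the tests. Section 3 gives the lower bounds, and Section 4 gives the upper bounds. Section 5 concludes. Appendices A and B contain the two main proofs.

## 2 The Model and the Tests

### 2.1 Null Hypothesis and Markov Alternatives

We observe $y_0,\dots,y_T$ and form the residuals

$$u_t=y_t-\phi y_{t-1},\qquad 0<|\phi|<1. \tag{2.1}$$

The noncausal model follows by reversing time. The coefficient is treated as known, except in Section 3.4. Under the null distribution $P_0$, the $u_t$ are i.i.d. with a bounded density $f$, and $E|u_t|^\kappa<\infty$ for some $\kappa\in(0,1]$.

Under the alternative $P_\delta$, the process $(y_t)$ is a stationary Markov chain. The density of $u_t$ given $y_{t-1}=x$ is

$$f(u)[1+\delta(x,u)],\qquad |\delta|\le \tfrac12,\qquad \int\delta(x,u)f(u)\,du=0. \tag{2.2}$$

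These chains are ergodic uniformly in $\delta$. First,

$$E(|y_t|^\kappa\mid y_{t-1}=x)\le|\phi|^\kappa|x|^\kappa+C.$$

Second, the $n$-step transition density is at least $2^{-n}$ times the null one, which converges locally uniformly to a continuous density. This gives a minorization on every compact set. By Harris' theorem, the two conditions imply a unique stationary density $p$ and geometric ergodicity, with constants depending only on those in the conditions [Hairer and Mattingly (2011)]. Hence, uniformly in $\delta$ and in functions $|g|\le1$,

$$E_\delta|y_t|^\kappa\le C,\qquad \operatorname{Var}_\delta\Big[\frac1T\sum_t g(y_{t-2},y_{t-1},y_t)\Big]\le \frac CT. \tag{2.3}$$

Fix an integer $s\ge2$. Let $\mathcal D_s(r)$ be the set of $\delta\in C^s(\mathbb R^2)$ that satisfy (2.2), vanish outside $[-1,1]^2$, have all partial derivatives of order at most $s$ bounded by $1/2$, and have $\|\delta\|_{L^2}\ge r$.

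### 2.2 Tests of Bounded Degree

Let $\hat F_T$ be the marginal sample distribution of the residuals, and let $W$ be a random element independent of the data. A statistic has *degree $d$* if

$$Q=\sum_{t_1,\dots,t_d=1}^T\varphi_{t_1,\dots,t_d}(u_{t_1},\dots,u_{t_d};\hat F_T,W) \tag{2.4}$$

for some real measurable functions $\varphi_{t_1,\dots,t_d}$. The associated test rejects when $Q>0$. This is the coordinate degree used in Kunisky (2024), extended to allow arbitrary dependence on $\hat F_T$.

**Example 1: GCov tests.** For a vector $a$ of $K$ transformations with sample mean $\bar a$, put

$$\hat\Gamma(h)=\frac1T\sum_{t>h}[a(u_t)-\bar a][a(u_{t-h})-\bar a]',$$

$$\xi_T=T\sum_{h=1}^H\operatorname{Tr}\big[\hat\Gamma(h)\hat\Gamma(0)^{-1}\hat\Gamma(h)'\hat\Gamma(0)^{-1}\big], \tag{2.5}$$

with the Moore–Penrose inverse if needed. A *GCov test* rejects when $\xi_T>c_T$, where $a$, $K$, $H$ and $c_T$ may be any functions of $(\hat F_T,W)$. Since $\hat\Gamma(0)$ is also such a function, $\xi_T-c_T$ has degree 4. This covers regularized Gram–Schmidt orthonormalization, rank transformations, and critical values obtained by resampling or permuting the $u_t$. Ridge and diagonal weighting also give degree 4.

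**Example 2: Kernel tests.** Weighted sums over lags of squared sample distance covariances, or of Hilbert–Schmidt independence criteria, have degree 4.

The largest difference between power and size in the class is

$$\beta_{T,d}(\delta)=\sup_{Q\text{ of degree }d}\big|P_\delta(Q>0)-P_0(Q>0)\big|.$$

The supremum includes tests designed with knowledge of both $f$ and $\delta$.

## 3 Lower Bounds for Any Set of Transformations and Lags

We first bound $\beta_{T,d}$ for perturbations that oscillate in $x$, and then apply the bound to three families of alternatives.

### 3.1 A Finite Sample Bound on the Power

Suppose that the real function $\delta$ has the form

$$\delta(x,u)=\rho\int b_\lambda(u)e^{i\lambda x}\,\mu(d\lambda),\qquad |b_\lambda|\le1,\qquad\int b_\lambda f=0. \tag{3.1}$$

Here $0<\rho\le1/2$, and $\mu$ is a probability measure on a set $\Lambda\subset[-\Omega,\Omega]$, with $\Omega\ge1$. For an integer $J\ge d$, define

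$$\Lambda_J=\Big\{\sum_{i=0}^j\lambda_i\phi^i:\ 0\le j<J,\ \lambda_j\in\Lambda,\ \lambda_0,\dots,\lambda_{j-1}\in\Lambda\cup\{0\}\Big\},$$

$$\tau=\sup_{\zeta\in\Lambda_J,\ \lambda\in\Lambda}\max\big\{|\mathcal Ff(\zeta)|,\ |\mathcal F(b_\lambda f)(\zeta)|\big\}.$$

**Proposition 1:** Under (3.1), for every $T$ and every $B\ge1$,

$$\beta_{T,d}(\delta)\le C\Big\{[\rho\log(2\Omega B)]^{1/(8d+12)}+T\,P_0(|u_1|>B)+T\tau^{J-d+1}\Big\}. \tag{3.2}$$

The constant depends only on $d$, $J$ and $\phi$. The bound also holds when the chain starts from any fixed $y_0$.

*Proof:* See Appendix A.

### 3.2 A Fixed Alternative

The simulations of Jasiak and Manafi Neyazi (2023) include uniform errors with coefficients 0.3 and 0.7. For such null models, the last two terms of (3.2) can vanish exactly.

**Proposition 2:** Let $f$ be uniform on $[-1,1]$, and let $\phi$ be rational with denominator $q$. Put

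$$\delta(x,u)=\rho\cos(\omega x)\sin(\pi u),\qquad \omega=2\pi q^{d-1},\qquad 0<\rho\le\tfrac12 .$$

i) Under $P_\delta$, the residuals at any $d$ distinct dates are independent and uniform, but $(u_t)$ is not i.i.d.

ii) We have $\sup_T\beta_{T,d}(\delta)\le C\rho^{1/(8d+12)}$, where $C$ depends only on $d$ and $\phi$.

*Proof:* Take $\Lambda=\{\pm\omega\}$, $J=d$ and $B=1$. A non-integer rational is not a root of a monic integer polynomial. Hence each $\zeta\in\Lambda_d$ is a nonzero multiple of $2\pi$. Since $\mathcal Ff(z)=\sin(z)/z$ vanishes at $\zeta$ and $\zeta\pm\pi$, we have $\tau=0$, which gives ii).

The $d$-wise independence is proved in Appendix A.4. Finally,

$$E_\delta[\sin(\pi u_t)\cos(\omega y_{t-1})]=\tfrac\rho2E_\delta\cos^2(\omega y_{t-1})>0,$$

whereas this expectation is zero for i.i.d. uniform residuals. QED

Take $d=4$ and $\rho$ small. Then one fixed process keeps the power of every GCov test within any prescribed margin of its size, for all $T$. By ergodicity, the sample analogue of the last expectation detects this process consistently.

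### 3.3 Smooth Local Alternatives

**Assumption 1:** The coefficient $\phi$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.

This excludes a countable set. It holds for every rational $\phi$ in (2.1), and whenever $0<|\phi|\le1/2$.

**Proposition 3:** Let Assumption 1 hold, and let $f$ be symmetric and bounded away from zero on $(-1,1)$. Fix $d$.

i) Suppose that $\mathcal Ff(\zeta)=O(|\zeta|^{-c})$ for some $c>0$. For every $\epsilon>0$ and all large $T$, there are $\delta_T\in\mathcal D_s(T^{-\epsilon})$ such that $\beta_{T,d}(\delta_T)\to0$.

ii) Suppose that $\mathcal Ff(\zeta)=O(e^{-c|\zeta|})$ for some $c>0$. For some $c_*>0$ and all large $T$, there are $\delta_T\in\mathcal D_s(c_*(\log T)^{-s})$ such that $\beta_{T,d}(\delta_T)\to0$.

Part i) covers uniform and Laplace errors. Part ii) covers Gaussian and Student errors.

*Proof:* Fix $J\ge d$. Let $c_J>0$ be the minimum of $|\sum_{i<J}n_i\phi^i|$ over nonzero vectors with entries in $\{-1,0,1\}$. Put $\varepsilon=c_J/(4J)$ and, for large $\omega$, put $n=\lfloor\varepsilon\omega/(4e)\rfloor$.

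We use a classical cutoff construction [Hörmander (1990), Section 1.3]. Let $w_0$ be smooth and even, with $1_{[-1/2,1/2]}\le w_0\le1_{[-3/4,3/4]}$. Let $w$ be its convolution with $n$ uniform densities on $[-1/(4n),1/(4n)]$. Then $w$ equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1,1]$. Its derivatives are bounded by those of $w_0$. Moreover,

$$|\mathcal Fw(\zeta)|\le|\mathcal Fw_0(\zeta)|\min(1,4n/|\zeta|)^n,\qquad\int_{|\zeta|>\varepsilon\omega}|\mathcal Fw|\le Ce^{-c\omega}. \tag{3.3}$$

Set $b(u)=w(u)\sin u$ and

$$\delta(x,u)=c_0\,\omega^{-s}\,w(x)\cos(\omega x)\,b(u).$$

Since $b$ is odd, $\delta\in\mathcal D_s(c\,\omega^{-s})$ for a small fixed $c_0$.

Replace the factor $w(x)$ by the part of its Fourier integral over $|\zeta|\le\varepsilon\omega$. Given $y_0$, this changes the law of the sample by at most $CTe^{-c\omega}$ in total variation. The new perturbation has the form (3.1), with

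$$\rho\le C\omega^{-s},\qquad b_\lambda=\pm b,\qquad\Lambda=\{\lambda:\ ||\lambda|-\omega|\le\varepsilon\omega\}.$$

Every $\zeta\in\Lambda_J$ has $|\zeta|\ge c_J\omega-J\varepsilon\omega=3c_J\omega/4$. Writing $\mathcal F(bf)$ as a convolution and using (3.3), we get

$$\tau\le C\sup_{|\zeta|\ge c_J\omega/4}|\mathcal Ff(\zeta)|+Ce^{-c\omega}.$$

Apply Proposition 1 with $B=T^{2/\kappa}$, so that its second term tends to zero. For i), take $\omega=T^{\epsilon/(2s)}$, with $J$ so large that $T\tau^{J-d+1}\to0$. For ii), take $J=d$ and $\omega=A\log T$, with $A$ so large that $T\tau+Te^{-c\omega}\to0$. In both cases $\rho\log(2\Omega B)=O(\omega^{-s}\log T)\to0$, because $s\ge2$. QED

A similar bound holds in the usual problem of testing linearity.

**Proposition 4:** Fix $d$, and put $\omega=(\log T)^{d+1}$. Consider

$$y_t=\phi y_{t-1}+\omega^{-s}\cos(\omega y_{t-1})+e_t, \tag{3.4}$$

where the $e_t$ are i.i.d. Student. For almost every $\phi\in(-1,1)$, any sequence of degree-$d$ tests that has level $\alpha$ under all i.i.d. residual laws has power at most $\alpha+o(1)$ against (3.4).

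*Proof:* Let $f$ be the Student density and $v=\omega^{-s}$. Expand

$$f(u-v\cos\theta)=\sum_{n\in\mathbb Z}f_n(u)e^{in\theta}.$$

Then $f_0$ is a density, $\int f_n=0$ for $n\ne0$, and $|\mathcal Ff_n|\le|\mathcal Ff|$. The ratio $f(u-z)/f(u)$ is holomorphic and bounded on a disc $|z|\le z_0$, uniformly in real $u$. Shifting the contour in $\theta$ gives $|f_n|\le C(v/z_0)^{|n|}f$. Also $f_0\ge f/2$ for large $T$.

Deleting the terms with $|n|>N=\lceil\log T\rceil$ costs $O(T(v/z_0)^N)=o(1)$ in total variation. What remains has the form (2.2) and (3.1) with null density $f_0$. The measure $\mu$ is uniform on $\{n\omega:0<|n|\le N\}$, with $\rho=CNv$ and $b_{n\omega}=2Nf_n/(\rho f_0)$.

By the theorem of Sprindžuk (1969), for almost every $\phi$, all nonzero integer polynomials of degree less than $d$ and height at most $N$ have modulus at least $cN^{-d+1/2}$ at $\phi$. Hence $|\zeta|\ge c(\log T)^{3/2}$ on $\Lambda_d$, and

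$$\tau\le Cv^{-1}\exp[-c(\log T)^{3/2}].$$

With $J=d$ and $B=T^{2/\kappa}$, all three terms of (3.2) tend to zero. QED

### 3.4 Estimated Coefficient and Mixed Models

Let $\xi_T(\theta)$ be (2.5) computed from $y_t-\theta y_{t-1}$. Evaluating it at the GCov estimator gives $\hat\xi_T=\min_\theta\xi_T(\theta)$, which is at most $\xi_T(\phi)$. This yields the following bound.

**Corollary 1:** For nonrandom transformations, lags and critical value $c_T$, and a parameter set containing $\phi$,

$$P_\delta(\hat\xi_T>c_T)\le P_0(\xi_T(\phi)>c_T)+\beta_{T,4}(\delta).$$

Suppose, for example, that $(\xi_T(\phi)-HK^2)/\sqrt{2HK^2}$ is asymptotically standard normal under $P_0$. Then the test based on $\hat\xi_T$ and the level-$\alpha$ normal critical value has power at most $\alpha+o(1)$ against the alternatives of Proposition 3.

**Remark 1:** Consider a mixed causal-noncausal autoregression with a real factor $1-\phi L$, where $L$ is the lag operator. Applying the inverses of its other factors to our chain gives an alternative with the same residuals. The bounds on $\beta_{T,d}$ therefore carry over, although the observed process need no longer be first-order Markov.

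## 4 Attaining the Bound

### 4.1 A GCov Test with One Lag

We first bound the pairwise dependence of the residuals from below. Define

$$\Delta(\delta)=\sup_{A,A'\text{ intervals}}\big|\operatorname{Cov}_\delta[1_A(u_t),1_{A'}(u_{t-1})]\big|.$$

**Proposition 5:** Let $f$ be a Student density with $\nu>0$ degrees of freedom, and let $0<|\phi|<1$. There is a constant $C_1$ such that $\Delta(\delta)\ge e^{-C_1n}$ for all real $n\ge1$ and all $\delta\in\mathcal D_s(2n^{-s})$.

*Proof:* See Appendix B.

Now take $H=1$ and $K=\lfloor T^{1/10}\rfloor$. Divide the line into $K+1$ intervals of equal probability under $f$, and let $a$ consist of the indicators of the first $K$.

**Proposition 6:** In the setting of Proposition 5, fix $\alpha\in(0,1)$ and reject when $\xi_T$ exceeds its null quantile of order $1-\alpha$. For some $C_*$, the power tends to 1 uniformly on $\mathcal D_s(C_*(\log T)^{-s})$.

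*Proof:* Under $P_0$, each entry of $\hat\Gamma(1)$ and of $\hat\Gamma(0)-\Gamma(0)$ has second moment $O(1/T)$, where $\Gamma(0)=\operatorname{Var}a(u_t)$. The smallest eigenvalue of $\Gamma(0)$ is $(K+1)^{-2}$, and $K/\sqrt T=o(K^{-2})$. Hence $\xi_T=O_p(K^6)$, and the critical value is $O(T^{3/5})$.

Apply Proposition 5 with $n=(\log K)/(2C_1)$. For a suitable $C_*$, it gives $\Delta(\delta)\ge K^{-1/2}$ on the stated class. The residual density is at most $3f/2$, so rounding two intervals to unions of cells changes their covariance by $O(1/K)$. By (2.3), two such unions have a sample covariance of modulus at least $K^{-1/2}/4$, with probability tending to 1 uniformly.

The trace in (2.5) is at least the squared lag-one sample correlation of any two linear combinations of $a$. Indicators have sample variance at most 1. Therefore $\xi_T\ge T/(16K)$, which is of order $T^{9/10}$. QED

Combining Propositions 3 ii) and 6 gives the main conclusion.

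**Corollary 2:** For Student errors and a known coefficient satisfying Assumption 1, the optimal separation rate of GCov tests over $\mathcal D_s$ is $(\log T)^{-s}$. The rate is the same for tests of any fixed degree $d\ge4$.

### 4.2 Transforming the Lagged Observation

The next result shows that the logarithmic rate is due to the class of tests.

**Proposition 7:** Let $f$ be known, positive and continuous. If $r_TT^{s/(2s+2)}\to\infty$, there is a test with size tending to 0 and power tending to 1 uniformly on $\mathcal D_s(r_T)$.

*Proof:* Let $(e_j)$ be the $O(n^2)$ real orthonormal trigonometric functions on $[-1,1]^2$ of degree at most $n$ in each variable, extended by zero. Put

$$\hat m_j=\frac1T\sum_t\Big[e_j(y_{t-1},u_t)-\int e_j(y_{t-1},u)f(u)\,du\Big].$$

Its mean is $m_j=\iint e_j(x,u)\delta(x,u)p(x)f(u)\,dx\,du$, which vanishes under $P_0$. By (2.3), $\|\hat m-m\|=O_p(n/\sqrt T)$ uniformly.

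By (2.2) and (2.3), $p(x)f(u)$ is uniformly bounded above and away from zero on the square. The projection $\delta_n$ of $\delta$ on the $e_j$ satisfies $\|\delta-\delta_n\|_2\le Cn^{-s}$. Thus

$$\|m\|\,\|\delta\|_2\ge\iint\delta_n\,\delta\,pf\ge c\|\delta\|_2^2-Cn^{-s}\|\delta\|_2.$$

Take $n=\lceil T^{1/(2s+2)}\rceil$, and reject when $\|\hat m\|>cr_T/2$. QED

## 5 Conclusion

Under the conditions of Corollary 2, a GCov test with one lag and $T^{1/10}$ indicators already attains the best rate available to any test of bounded degree, and that rate is logarithmic. More transformations, more lags and residual resampling cannot improve it. Transformations of the lagged observation give a polynomial rate.

Our constants are not optimized, so the bounds are not numerical predictions for small samples. Estimation of $\phi$ is covered only through Corollary 1. We do not treat other plug-in estimators, bootstraps that re-estimate the model, or transformations selected from the sample autocovariances themselves.

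## References

Bagnato, L., De Capitani, L., and A. Punzo (2018): "Testing for Serial Independence: Beyond the Portmanteau Approach", The American Statistician, 72.

Diakonikolas, I., Kane, D., Liu, S., and T. Pittas (2025): "PTF Testing Lower Bounds for Non-Gaussian Component Analysis", arXiv:2511.19398.

Diakonikolas, I., Kane, D., and J. Nelson (2010): "Bounded Independence Fools Degree-2 Threshold Functions", Proceedings of FOCS; arXiv:0911.3389.

Fan, J. (1991): "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems", Annals of Statistics, 19, 1257–1272.

Giancaterini, F., Hecq, A., Jasiak, J., and A. Manafi Neyazi (2025): "Regularized Generalized Covariance (RGCov) Estimator", arXiv:2504.18678.

Giancaterini, F., Hecq, A., Jasiak, J., and A. Manafi Neyazi (2026): "Shrinkage Regularization for (Non)Linear Serial Dependence Test", arXiv:2603.10152.

Gourieroux, C., and J. Jasiak (2023): "Generalized Covariance Estimator", Journal of Business and Economic Statistics, 41, 1315–1327.

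Hairer, M., and J. Mattingly (2011): "Yet Another Look at Harris' Ergodic Theorem for Markov Chains", Seminar on Stochastic Analysis, Random Fields and Applications VI, 109–117.

Han, Y., and J. Niles-Weed (2024): "Approximate Independence of Permutation Mixtures", arXiv:2408.09341.

Harsha, P., Klivans, A., and R. Meka (2014): "Bounding the Sensitivity of Polynomial Threshold Functions", Theory of Computing, 10, 1–26; arXiv:0909.5175.

Hong, Y. (1998): "Testing for Pairwise Serial Independence via the Empirical Distribution Function", Journal of the Royal Statistical Society B, 60, 429–453.

Hörmander, L. (1990): The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer.

Janson, S. (1988): "Some Pairwise Independent Sequences for Which the Central Limit Theorem Fails", Stochastics, 23, 439–448.

Jasiak, J., and A. Manafi Neyazi (2023): "GCov-Based Portmanteau Test", arXiv:2312.05373, revised version.

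Koul, H., and W. Stute (1999): "Nonparametric Model Checks for Time Series", Annals of Statistics, 27, 204–236.

Kunisky, D. (2024): "Low Coordinate Degree Algorithms I: Universality of Computational Thresholds for Hypothesis Testing", arXiv:2403.07862.

Li, M., Xu, Y., and Z. Zhou (2026): "Testing for Serial Independence via Auto Hilbert-Schmidt Independence Criterion", arXiv:2605.22025.

Minsky, M., and S. Papert (1969): Perceptrons, MIT Press.

Ransford, T. (1995): Potential Theory in the Complex Plane, Cambridge University Press.

Shearer, J. (1985): "On a Problem of Spencer", Combinatorica, 5, 241–245.

Sprindžuk, V. (1969): Mahler's Problem in Metric Number Theory, American Mathematical Society.

Wan, P., and R. Davis (2022): "Goodness-of-Fit Testing for Time Series Models via Distance Covariance", Journal of Econometrics, 227, 4–24.

## Appendix A: Proof of Proposition 1

We first treat blocks of random signs, then independent blocks of residuals. We finally approximate the Markov alternative by a mixture of independent blocks.

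Throughout, we condition on $W$ and put $m=d+1$. Densities of residual vectors are relative to $f^{\otimes T}$. A function is *centered at date $t$* if its integral in $u_t$ against $f$ is zero.

### A.1 Blocks of Signs

We use the noise sensitivity bound of Harsha, Klivans and Meka (2014), which is Theorem 1.3 in the arXiv version. Let $\Pi$ be a polynomial of degree at most $d$ in independent uniform signs, and flip each sign independently with probability $\theta$. Then $1\{\Pi>0\}$ changes with probability at most $C_d\theta^{1/(4d+6)}$.

The bound also holds for unequal flip probabilities $\theta_i\le\theta\le1/2$. Indeed, for a $\pm1$-valued function with Walsh coefficients $c_S$, the probability of a change is

$$\tfrac12-\tfrac12\sum_Sc_S^2\prod_{i\in S}(1-2\theta_i),$$

which is nondecreasing in each $\theta_i$.

For $z\in\{\pm1\}^m$, write $\chi(z)=z_1\cdots z_m$.

**Lemma A.1:** Let $\Pi$ be a polynomial of degree at most $d$ in blocks $\epsilon_1,\dots,\epsilon_n\in\{\pm1\}^m$. Suppose that $|\theta_i|\le\theta\le1/2$. The probabilities of $\{\Pi>0\}$ under the uniform law and under the relative density $\prod_i[1+\theta_i\chi(\epsilon_i)]$ differ by at most $C_d\theta^{1/(4d+6)}$.

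*Proof:* Changing one sign per block if necessary, assume $\theta_i\ge0$. Draw $\epsilon$ uniformly. Mark each block with $\chi(\epsilon_i)=-1$ independently with probability $\theta_i$. For $z\in\{\pm1\}^m$, obtain $\epsilon^z$ by multiplying every marked block coordinatewise by $z$. Then

$$P(\epsilon^z_i=e,\ i\text{ marked})=2^{-m}\theta_i1\{\chi(e)=-\chi(z)\},$$

$$P(\epsilon^z_i=e,\ i\text{ unmarked})=2^{-m}[1-\theta_i1\{\chi(e)=-1\}].$$

So $\epsilon^z$ is uniform if $\chi(z)=1$, and has the tilted law if $\chi(z)=-1$.

Let $z\ne z'$ have the same parity, and condition on the unordered pairs $\{\epsilon_i^z,\ zz'\epsilon_i^z\}$. The displayed probabilities depend on $e$ only through $\chi(e)$, which is constant on each pair. Hence the positions of the $\epsilon_i^z$ in their pairs are independent uniform signs, independent of the marks. The polynomial has degree at most $d$ in these signs. Passing to $\epsilon^{z'}$ flips the marked ones, independently and with probabilities at most $\theta$.

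By the noise sensitivity bound, outside an event of probability $2^mC_d\theta^{1/(4d+6)}$, the indicator $1\{\Pi(\epsilon^z)>0\}$ is constant on each parity class of $z$.

We conclude with the parity argument of Minsky and Papert (1969). The map $z\mapsto\Pi(\epsilon^z)$ has degree less than $m$, so $\sum_z\chi(z)\Pi(\epsilon^z)=0$. It therefore cannot be positive on one class and nonpositive on the other. The two constants agree. QED

### A.2 Independent Blocks of Residuals

**Lemma A.2:** Let $I_1,\dots,I_n$ be disjoint sets of dates that leave at least $N=mn$ dates uncovered. Suppose that $\sigma_i$ depends only on the residuals in $I_i$, is centered at $m$ distinct dates $t_{i1},\dots,t_{im}\in I_i$, and satisfies $|\sigma_i|\le\eta\le1$. Let $P$ have density $\prod_i(1+\sigma_i)$. For every $Q$ of degree $d$,

$$|P(Q>0)-P_0(Q>0)|\le C_d\,\eta^{1/(4d+6)}.$$

*Proof:* We may assume that $\eta$ is small. Fix $N$ uncovered dates, called *spare*. Match them to the $N$ dates $t_{ij}$ by a uniformly random bijection $M$. Let $\mathsf S_{ij}$ exchange the residual at $t_{ij}$ with that at its spare date, and put

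$$D_i=\prod_{j=1}^m(1-\mathsf S_{ij})\sigma_i .$$

Then $|D_i|\le2^m\eta$, and each $\mathsf S_{ij}$ changes the sign of $D_i$. Let $P^M$ have density $\prod_i(1+D_i)$.

*Step 1: Comparing $P^M$ with $P_0$.* Draw $u$ from $P_0$. For uniform signs $\epsilon_{ij}$, obtain $u^\epsilon$ by applying $\mathsf S_{ij}$ whenever $\epsilon_{ij}=-1$. Since $u^\epsilon$ also has law $P_0$,

$$P^M(Q>0)=E\Big[1\{Q(u^\epsilon)>0\}\prod_i\big(1+D_i(u)\chi(\epsilon_i)\big)\Big].$$

The exchanges leave $\hat F_T$ unchanged, and each residual depends on at most one sign. Thus, given $u$, $Q(u^\epsilon)$ is a polynomial of degree at most $d$ in $\epsilon$. Lemma A.1 gives

$$|P^M(Q>0)-P_0(Q>0)|\le C_d\,\eta^{1/(4d+6)}.$$

*Step 2: Comparing $\bar P=E_MP^M$ with $P$.* We bound a chi-square divergence, in the spirit of the bounds for permutation mixtures in Han and Niles-Weed (2024). For nonempty $A\subset\{1,\dots,m\}$, put

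$$r_{i,A}=\frac{(-1)^{|A|}\big(\prod_{j\in A}\mathsf S_{ij}\big)\sigma_i}{1+\sigma_i},\qquad|r_{i,A}|\le2\eta.$$

Then

$$\frac{d\bar P}{dP}=E_M\prod_i\Big(1+\sum_Ar_{i,A}\Big)=1+\sum_{V\ne\emptyset}R_V,$$

where $R_V$ collects the terms that use exactly the set $V$ of spare dates. Each $R_V$ is centered at all dates in $V$, so these terms are orthogonal under $P$.

Let $|V|=k$ and $(N)_k=N!/(N-k)!$. Then $R_V$ is the average, over the $(N)_k$ injections of $V$ into the dates $t_{ij}$, of the corresponding product of factors $r_{i,A}$. Each product has at least $k/m$ factors.

Expand $E_PR_V^2$ over pairs of injections. Suppose that block $i$ contains exactly one of the $2k$ images, counted with multiplicity. Its residuals then occur only in one factor $r_{i,\{j\}}$. Integrating over that block under $P$ cancels the denominator and gives zero, because the numerator is still centered at another date of the block.

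So only pairs that meet at most $k$ blocks contribute. Their number is at most $(emkN)^k$. For $k\le n$ this follows from the bound $\binom nk(km)^{2k}$, and for $k>n$ from the bound $N^{2k}$. Using $k!\ge(k/e)^k$ and $(N)_k\ge(N/e)^k$, we obtain

$$\chi^2(\bar P\,\|\,P)\le\sum_{k=1}^N\frac{(emkN)^k(2\eta)^{2k/m}}{k!\,(N)_k}\le\sum_{k\ge1}\big[e^3m(2\eta)^{2/m}\big]^k\le C_d\,\eta^{2/m}.$$

The total variation distance between $\bar P$ and $P$ is thus at most $C_d\eta^{1/m}$. Together with Step 1, this proves the lemma. QED

### A.3 Decomposition of the Markov Alternative

Fix $y_0$. Let $\ell\ge J$ be the smallest integer such that $\Omega B|\phi|^\ell/(1-|\phi|)\le1/4$. Then $\ell\le C\log(2\Omega B)$. Put $\eta=\sqrt{\rho\ell}$.

*Step 1: Expansion of the likelihood.* Set $\bar u_t=u_t1\{|u_t|\le B\}$. Omitting residuals with nonpositive dates, define

$$x_{t,k}=\phi^{t-1}y_0+\sum_{j=1}^{\ell}\phi^{j-1}u_{t-j}+\sum_{j=\ell+1}^{k\ell}\phi^{j-1}\bar u_{t-j},$$

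$$\mathcal L=\prod_{t=J+1}^T[1+\delta(x_{t,T},u_t)].$$

Each factor has conditional mean one, so $\mathcal L$ is a probability density. The true density is $\prod_{t=1}^T[1+\delta(y_{t-1},u_t)]$, and $x_{t,T}=y_{t-1}$ when all $|u_t|\le B$. The two laws are therefore within total variation distance

$$J\rho+\tfrac32TP_0(|u_1|>B). \tag{A.1}$$

Put $Z_{t,1}=\delta(x_{t,1},u_t)$, and $Z_{t,k}=\delta(x_{t,k},u_t)-\delta(x_{t,k-1},u_t)$ for $2\le k\le T$. Since $\Omega|x_{t,k}-x_{t,k-1}|\le4^{1-k}$, equation (3.1) gives

$$Z_{t,k}=\rho4^{1-k}\int b_\lambda(u_t)e^{i\lambda x_{t,1}}R_{t,k,\lambda}\,\mu(d\lambda), \tag{A.2}$$

where $|R_{t,k,\lambda}|\le1$ and $R_{t,k,\lambda}$ involves only dates before $t-\ell$.

Attach to the pair $(t,k)$ the interval $[t-k\ell,t]\cap[1,T]$. A *cluster* $\gamma$ is a nonempty set of pairs with distinct dates $t>J$, whose intervals have a connected intersection graph. Let $I_\gamma$ be the union of these intervals, and let $t_\gamma$ be its last date. Put

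$$k_\gamma=\sum_{(t,k)\in\gamma}k,\qquad w_\gamma=\prod_{(t,k)\in\gamma}\rho4^{1-k},\qquad Z_\gamma=\prod_{(t,k)\in\gamma}Z_{t,k}.$$

Then $|I_\gamma|\le\ell k_\gamma+1$ and $|Z_\gamma|\le w_\gamma$. A family $G$ of clusters is *compatible* if their intervals $I_\gamma$ are disjoint. Expanding the product gives

$$\mathcal L=\sum_{G\text{ compatible}}\ \prod_{\gamma\in G}Z_\gamma. \tag{A.3}$$

*Step 2: Centering.* The function $Z_\gamma$ is centered at $t_\gamma$. Consider the $J$ preceding dates, and substitute (A.2) into $Z_\gamma$. None of these dates occurs in a factor $R_{t,k,\lambda}$, since $\ell\ge J$.

For fixed frequencies $(\lambda_t)$, the residual $u$ at date $t'=t_\gamma-j$, with $1\le j\le J$, therefore enters only through one factor $e^{i\zeta u}$ or $b_\lambda(u)e^{i\zeta u}$. Here

$$\zeta=\sum_{(t,k)\in\gamma,\ t>t'}\lambda_t\phi^{t-t'-1}\in\Lambda_J.$$

The mean of this factor under $f$ has modulus at most $\tau$.

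Let $E_t$ denote integration in $u_t$ against $f$. For a subset $S$ of these $J$ dates, obtain $Z_{\gamma,S}$ from $Z_\gamma$ by applying $1-E_t$ at the dates in $S$ and $E_t$ at the other $J-|S|$ dates. With the convention $0^0=1$,

$$Z_\gamma=\sum_SZ_{\gamma,S},\qquad|Z_{\gamma,S}|\le2^Jw_\gamma\tau^{J-|S|}. \tag{A.4}$$

Each $Z_{\gamma,S}$ is real and centered at $|S|+1$ dates of $I_\gamma$.

*Step 3: A positive mixture.* From now on assume that $\eta$ is smaller than a constant depending on $d$ and $J$. Otherwise (3.2) is trivial.

Consider the clusters with $n$ pairs, last date $t$, and given values $k_1,\dots,k_n$ in chronological order. Their number is at most

$$\binom{\ell k_\gamma}{n-1}\le(2\ell)^{n-1}e^{k_\gamma/2}.$$

Put $q_\gamma=w_\gamma/\eta$. Since $\sum_{k\ge1}4^{1-k}e^k<9$,

$$\sum_{\gamma:\,t_\gamma=t}q_\gamma e^{k_\gamma/2}\le\frac1\eta\sum_{n\ge1}(2\ell)^{n-1}(9\rho)^n\le\frac{18\eta}{\ell}. \tag{A.5}$$

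We now use the construction of Shearer (1985). For a set $A$ of dates, let $\Xi(A)$ be the sum of $\prod_{\gamma\in G}(-q_\gamma)$ over compatible families whose intervals lie in $A$. It factorizes over the maximal intervals of $A$, and $\Xi(\emptyset)=1$. On intervals,

$$\Xi[t',t]=\Xi[t',t-1]-\sum_{t_\gamma=t,\ I_\gamma\subset[t',t]}q_\gamma\,\Xi[t',t-|I_\gamma|].$$

We claim that $\Xi[t',t]\ge e^{-1/(2\ell)}\Xi[t',t-1]>0$. By induction on $t$, we have $\Xi[t',t-|I_\gamma|]\le e^{k_\gamma/2}\Xi[t',t-1]$. The claim then follows from (A.5) and the inequality $1-18\eta/\ell\ge e^{-1/(2\ell)}$.

For compatible $G$, the numbers

$$P(\mathcal G=G)=\Xi\Big([1,T]\setminus\bigcup_{\gamma\in G}I_\gamma\Big)\prod_{\gamma\in G}q_\gamma$$

are thus positive. By inclusion–exclusion, they sum to one and satisfy $P(\mathcal G\supset G)=\prod_{\gamma\in G}q_\gamma$.

Given the random family $\mathcal G$, choose the subsets $S_\gamma$ independently and uniformly. By (A.3) and (A.4),

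$$\mathcal L=E\prod_{\gamma\in\mathcal G}(1+\sigma_\gamma),\qquad\sigma_\gamma=\frac{2^JZ_{\gamma,S_\gamma}}{q_\gamma},\qquad|\sigma_\gamma|\le4^J\eta\,\tau^{J-|S_\gamma|}. \tag{A.6}$$

Each product is a probability density with independent blocks.

*Step 4: Conclusion.* In (A.6), delete the factors with $|S_\gamma|<d$. There are at most $T$ of them, so the cost in total variation is at most $4^J\eta T\tau^{J-d+1}$. Every remaining $\sigma_\gamma$ is centered at no fewer than $m$ dates and is bounded by $4^J\eta$.

Since $|I_\gamma|+m\le4\ell e^{k_\gamma/2}$, inequality (A.5) gives

$$E\sum_{\gamma\in\mathcal G}(|I_\gamma|+m)\le72\eta T.$$

By Markov's inequality, there are enough spare dates except with probability $72\eta$. Apply Lemma A.2 to each of the other components of the mixture, and add (A.1). This proves (3.2) for fixed $y_0$. Integrating over $y_0$ gives the stationary case. QED

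### A.4 Independence in Proposition 2

Steps 1 and 2 do not require $\rho$ to be small. When $\tau=0$ and $J=d$, they show that every nonconstant term of (A.3) is centered at $d+1$ dates. Each such term vanishes when all but $d$ residuals are integrated out. So any $d$ residuals are i.i.d. under $\mathcal L$.

With $B=1$ there is no truncation, and $\mathcal L$ describes the alternative chain after $J$ initial null transitions. Shifting the $d$ dates to infinity and using ergodicity gives the same property under the stationary law. QED

## Appendix B: Proof of Proposition 5

All constants below are uniform in $\delta$. We use two classical facts.

**(a) Two-constants theorem** [Ransford (1995), Section 4.3]. Let $g$ be holomorphic on a bounded simply connected domain. Suppose that $|g|\le M$ there, and $|g|\le\epsilon\le M$ on a fixed closed segment in the domain. Then $|g|\le\epsilon^cM^{1-c}$ on any fixed compact subset, where $c\in(0,1)$ depends only on the geometry.

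**(b) Compactness** [Hörmander (1990), Theorem 4.1.9]. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

### B.1 Reduction to a Convolution

Write the stationary density as $p=p_1+p_2$, where

$$p_1(y)=\int p(x)f(y-\phi x)\,dx,\qquad p_2(y)=\int p(x)f(y-\phi x)\delta(x,y-\phi x)\,dx.$$

Then $p_1$ is a density. The function $p_2$ is supported in $[-2,2]$, has integral zero, and satisfies $\|p_2\|_1\le1/2$. Put

$$G_u(v)=\int p_1(x)\delta(\phi x+v,u)\,dx,\qquad\bar\delta(u)=\int p(x)\delta(x,u)\,dx.$$

Let $|v|\ge3$. Then $\delta(\cdot,v)=0$, and only $|x|>2$ contributes to $G_u(v)$. So the joint density of $(u_t,u_{t-1})$ at $(u,v)$, minus the product of its marginals, equals

$$f(u)f(v)[G_u(v)-\bar\delta(u)].$$

This function is uniformly Lipschitz. Its integral over any square in the region $|v|\ge3$ has modulus at most $\Delta=\Delta(\delta)$. Optimizing the side of the square gives, for $|u|\le1$ and $|v|\ge3$,

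$$|G_u(v)-\bar\delta(u)|\le C\Delta^{1/3}|v|^{\nu+1}. \tag{B.1}$$

By (2.3), for $V\ge3$,

$$\sup_{|v|\ge V}|G_u(v)|+\int_{|v|\ge V}|G_u(v)|\,dv\le CV^{-\kappa}. \tag{B.2}$$

Take $V=3\Delta^{-1/(6\nu+6)}$, or let $V\to\infty$ if $\Delta=0$. Evaluating (B.1) at $v=V$ shows that $|\bar\delta(u)|\le C\Delta^c$. Then (B.1) and (B.2) give $|G_u(v)|\le C\Delta^c$ for all $|v|\ge3$.

The Student density, and hence $p_1$, is holomorphic and bounded in a fixed strip around the real line. The same is true of

$$G_u(v)=|\phi|^{-1}\int\delta(z,u)\,p_1\big((z-v)/\phi\big)\,dz.$$

Fact (a) extends the bound to $[-3,3]$, with a smaller $c$. Using (B.2) again gives $\|G_u\|_1\le C\Delta^c$. Put $h=\delta(\cdot,u)$ and $g(\lambda)=\mathcal Fp_1(\phi\lambda)$. Taking Fourier transforms, we obtain

$$|\mathcal Fh(\lambda)|\,|g(\lambda)|\le C\Delta^c,\qquad\lambda\in\mathbb R. \tag{B.3}$$

### B.2 A Lower Bound for the Convolution Kernel

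The function $g$ depends on $\delta$ and may have real zeros. We bound it from below in the complex plane.

For $\lambda>0$, $\mathcal Ff(\lambda)$ equals $\Psi(\lambda)=c_\nu(\sqrt\nu\lambda)^{\nu/2}K_{\nu/2}(\sqrt\nu\lambda)$, where $K_{\nu/2}$ is the modified Bessel function. The function $\Psi$ is holomorphic on the sector $\Sigma=\{z\ne0:|\arg z|<4\pi/5\}$. The standard Bessel expansions at zero and infinity give some $\vartheta\in(0,1]$ such that, on $\Sigma$,

$$\Psi(z)=1+O(|z|^\vartheta)\ \text{ as }z\to0,\qquad|\Psi(z)|\le\exp[C(|z|^\vartheta+|z|)].$$

Also, $\mathcal Fp_2$ is entire, with $|\mathcal Fp_2(z)|\le|z|e^{2|z|}$.

Iterating the identity $\mathcal Fp(\lambda)=\mathcal Ff(\lambda)\mathcal Fp(\phi\lambda)+\mathcal Fp_2(\lambda)$ gives, for $\lambda>0$,

$$\mathcal Fp(\pm\lambda)=\prod_{j\ge0}\Psi(|\phi|^j\lambda)+\sum_{k\ge0}\mathcal Fp_2(\pm\phi^k\lambda)\prod_{j<k}\Psi(|\phi|^j\lambda).$$

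The right-hand side converges locally uniformly on $\Sigma$. Since $p_1=p-p_2$, the function $g$ extends holomorphically from $(0,\infty)$ to $\Sigma$. It is continuous at 0, and for some $A>0$,

$$|g(z)|\le e^{A(1+|z|)}. \tag{B.4}$$

By (2.3), there is a fixed $\lambda_0\in(0,1)$ with $|g(\lambda_0)|\ge1/2$. Choose $M\ge2A$ such that $e^{M\lambda_0}>2e^A$. For $n\ge1$, apply the maximum principle to $g(z)e^{Mz}$ on $\{|z|\le n,\ |\arg z|\le3\pi/4\}$. Its modulus is at most $e^A$ on the two straight sides, and exceeds $e^A$ at $\lambda_0$. The maximum must lie on the arc, so

$$\max_{|z|=n,\ |\arg z|\le3\pi/4}|g(z)|\ge e^{-Mn}. \tag{B.5}$$

### B.3 End of the Proof

If $\|\delta\|_2\ge2n^{-s}$, choose $u\in[-1,1]$ such that $\|h\|_2^2\ge2n^{-2s}$. We have $\|h^{(s)}\|_2^2\le1/2$, so Plancherel's formula gives

$$\frac1{2\pi}\int_{-n}^n|\mathcal Fh|^2\ge\tfrac32n^{-2s}.$$

Since $h$ is supported in $[-1,1]$ and $\|h\|_1\le1$, we get

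$$\max_{[-n,n]}|\mathcal Fh|\ge e^{-(s+1)n},\qquad|\mathcal Fh(z)|\le e^{|z|}. \tag{B.6}$$

Suppose that the proposition fails. Then there are $n_k\ge1$ and $\delta_k\in\mathcal D_s(2n_k^{-s})$ with $\Delta(\delta_k)<e^{-kn_k}$. With the corresponding $h_k$ and $g_k$, define

$$U_k(z)=\frac{\log|\mathcal Fh_k(n_kz)|}{n_k}\ \text{ on }\mathbb C,\qquad V_k(z)=\frac{\log|g_k(n_kz)|}{n_k}\ \text{ on }\Sigma.$$

These functions are subharmonic. By (B.4) and (B.6), they are locally uniformly bounded above. By (B.5) and (B.6), no subsequence of either tends to $-\infty$ locally uniformly. Fact (b) therefore gives a subsequence along which $U_k+V_k$ converges in $L^1_{\rm loc}(\Sigma)$.

On the other hand, (B.3) shows that $U_k+V_k\to-\infty$ uniformly on $[1,2]$. Apply fact (a) to $\mathcal Fh_k(n_kz)g_k(n_kz)$ in the disc $|z-3/2|<1$. It follows that $U_k+V_k\to-\infty$ uniformly on $|z-3/2|\le3/4$. This contradicts the convergence in $L^1_{\rm loc}$. QED
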